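\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\hh}{\hat{h}}
\newcommand{\gd}{\gamma^{\mathrm{decay}}}

\title{A Short Proof that Inference Learning Performs Implicit SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference learning (IL) trains a neural network by minimizing an energy over neuron activities and then applying a local rule to the weights. The main theorem of Alonso, Millidge, Krichmar and Neftci (2022) says that, for suitable coefficients in the energy, this procedure is the proximal update, that is, implicit stochastic gradient descent (implicit SGD). Their argument compares gradients layer by layer. We prove the equivalence by computing one inner product, which shows that the proximal loss is the energy plus a square. The proof uses no derivatives, treats global minimizers directly, and applies to every depth, activation function, loss and learning rate. The statement needs one correction: the hidden-layer coefficients in the 2022 preprint are wrong, as a network with two weights shows. With corrected coefficients, all of the theorem's conclusions hold exactly.
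\end{abstract}

\section{Introduction}

Deep networks are normally trained by backpropagation (BP) \cite{rumelhart}, but it is unclear how cortical circuits could carry out its computations \cite{lillicrap}. Inference learning (IL), the algorithm used in predictive coding models \cite{rao,whittington}, needs only communication between neighboring layers. Alonso et al.\ \cite{alonso22} explained its behavior by relating it to implicit SGD. Their main result \cite[Thms.~4.1 and 4.2]{alonso22} identifies three updates on a single data point: generalized IL (G-IL) with particular coefficients in its energy, a variant called IL-prox, and the proximal update.

The original argument has five parts: a lemma on feedforward activities, a Lagrange multiplier calculation, chain rule calculations at the output and hidden layers, a passage from equal stationary points to equal minimizers, and a transfer from activities to weights. The chain rule calculation is the longest part, and it contains errors. The passage that follows it is a gap, since two functions with the same stationary points can have different minimizers.

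This paper makes three contributions. 1) We replace all five parts by one Pythagorean identity. The whole proof is Appendix~\ref{app:main}, and it relies on no other result. 2) For the version of IL that holds its coefficients fixed during each gradient step, we deduce that equilibria of inference correspond exactly to solutions of the implicit SGD equation. 3) We show that the theorem is false with its original coefficients, so that any proof must change them.

\section{Related Works}

The closest work is \cite{alonso22}, which contains the only earlier argument for this theorem that we know of. The algorithms, the connection with implicit SGD, and the idea of writing the proximal loss as a function of the activities all come from there. That paper also shows that the normalized learning rule turns target activities into feedforward activities with the smallest change of weights. Both facts are reproved in passing below. Our shortcut is to notice that the resulting function of the activities is already an IL energy, so that no gradients have to be compared. Alonso, Krichmar and Neftci \cite{alonso23} later stated a variant for static step sizes, under a further limiting assumption. Oliviers et al.\ \cite{oliviers} use activity-dependent step sizes for a different purpose, to align the change in a linear network's output with its error.

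Our tools are classical. The normalized least mean squares (NLMS) rule \cite{nagumo} is well known to be an orthogonal projection, as is its extension to several data points \cite{ozeki}. Eliminating the variables that enter a problem linearly is the idea of variable projection \cite{golub}. Activities are treated as free variables in \cite{carreira,taylor}. The coefficients in Theorem~\ref{thm:eq} are an instance of the parametric form of a sum of ratios used by Jong \cite{jong}.

\section{Background and Notation}

\subsection{Notation}

Fix a data point $(x,y)$, a learning rate $\alpha>0$, and the current weights $\theta^{(b)}=(W_0,\dots,W_{N-1})$ of a multilayer network with activation function $f$. Any weights $\theta=(V_0,\dots,V_{N-1})$ have feedforward (FF) activities $h(\theta)=(h_1,\dots,h_N)$, where $h_1=V_0x$ and $h_{n+1}=V_nf(h_n)$. Their loss is a real number $L(h_N)$, in which we suppress $y$. Table~\ref{tab:notation} lists the quantities attached to target activities $\hh=(\hh_1,\dots,\hh_N)$. Matrices carry the Frobenius norm and inner product, and $\|\theta\|^2=\sum_n\|V_n\|^2$. To include biases, append a $1$ to $x$ and to each value of $f$.

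\begin{table}[h]
\centering
\begin{tabular}{cl}
\toprule
Term & Description ($0\le n<N$)\\
\midrule
$a_n$ & Presynaptic activity: $a_0=x$, and $a_n=f(\hh_n)$ for $n\ge1$\\
$e_{n+1}$ & Local error: $e_{n+1}=\hh_{n+1}-W_na_n$\\
$\alpha_n$ & Normalized step size: $\alpha_n=\|a_n\|^{-2}$\\
\bottomrule
\end{tabular}
\caption{Notation. Each term is a function of $\hh$.}\label{tab:notation}
\end{table}

The formula for $\alpha_n$ presupposes $a_n\ne0$, which always holds with biases. We cover the remaining case by a convention: $a_n=0$ is allowed only together with $e_{n+1}=0$, and then $\alpha_n=0$. This excludes only activities that no weights can produce. Throughout, $\hh$ ranges over the allowed activities.

\subsection{Generalized Inference Learning}

G-IL \cite{alonso22} has two phases. Inference chooses $\hh$ to minimize the energy
\begin{equation}\label{eq:F}
F(\hh)=L(\hh_N)+\frac12\sum_{n=1}^{N}\gamma_n\|e_n\|^2+\frac12\sum_{n=1}^{N-1}\gd_n\|\hh_n\|^2,
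\end{equation}
whose last sum is optional. Learning then applies the NLMS rule, which gives the new weights
\begin{equation}\label{eq:nlms}
\theta^*(\hh)=\big(W_n+\alpha_ne_{n+1}a_n^T\big)_{0\le n<N}.
\end{equation}

\section{Theoretical Results}

\subsection{Implicit Gradient Descent}

A proximal update \cite{parikh} is a minimizer $\theta^{(b+1)}_{\mathrm{prox}}$ of the proximal loss
\begin{equation}\label{eq:P}
P(\theta)=L(h_N(\theta))+\frac1{2\alpha}\|\theta-\theta^{(b)}\|^2.
\end{equation}
Where the loss is differentiable, the condition $\nabla P(\theta)=0$ is the implicit SGD equation
\begin{equation}\label{eq:isgd}
\theta=\theta^{(b)}-\alpha\nabla_\theta L(h_N(\theta)).
\end{equation}

\subsection{Main Results}

We first recall the algorithm that sits between G-IL and the proximal update.

\begin{definition}[IL-prox \cite{alonso22}]
IL-prox chooses $\hh$ to minimize $P(\theta^*(\hh))$ and returns $\theta^*(\hh)$.
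\end{definition}

\begin{theorem}\label{thm:main}
Let $f$ and $L$ be arbitrary, and in \eqref{eq:F} put
\begin{equation}\label{eq:gamma}
\gamma_n=\frac{\alpha_{n-1}}{\alpha}\quad(1\le n\le N),\qquad \gd_n=0\quad(1\le n<N).
\end{equation}
\begin{enumerate}
\item[(i)] $F(\hh)=P(\theta^*(\hh))$ for every $\hh$. In particular, $\argmin_{\hh}F=\argmin_{\hh}P(\theta^*(\hh))$.
\item[(ii)] The map $\theta^*$ is a bijection from $\argmin_{\hh}F$ onto $\argmin_\theta P$.
\end{enumerate}
Hence the proximal update, IL-prox and G-IL have the same set of possible outcomes. When the outcome is unique, $\theta^{(b+1)}_{\mathrm{prox}}=\theta^{(b+1)}_{\mathrm{IL\text{-}prox}}=\theta^{(b+1)}_{\mathrm{IL}}$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The idea is to group all weights by the FF activities they produce. Each group is an affine space on which the loss is constant. The best point of a group is therefore the one nearest to $\theta^{(b)}$. That point is the NLMS update, and its squared distance from $\theta^{(b)}$ is the weighted sum of errors $\sum_n\alpha_n\|e_{n+1}\|^2$.

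Parts (i) and (ii) give the conclusions of \cite[Thm.~4.1]{alonso22} and \cite[Thm.~4.2]{alonso22}, respectively. The only change is in the coefficients, which in that paper are taken to the limiting values
\begin{equation}\label{eq:old}
\gamma_N=\frac{\alpha_{N-1}}{\alpha},\qquad
\gamma_n=\alpha_{n-1}^{-1},\qquad
\gd_n=\|e_{n+1}\|^2\Big(1-\frac{2}{\alpha_n^6}\Big)\qquad(n<N).
\end{equation}
Thus \eqref{eq:gamma} uses the original output-layer formula at every layer and drops the decay. Section~\ref{sec:example} shows that \eqref{eq:old} cannot be kept.

In both \eqref{eq:gamma} and \eqref{eq:old} the coefficients depend on $\hh$. Theorem~\ref{thm:main} counts this dependence as part of $F$. The calculation in \cite{alonso22} instead evaluates the coefficients at the current activities and holds them fixed while differentiating. Call $\hh$ an \emph{equilibrium} if the gradient of $F$ taken in this way is zero. The next theorem is the corrected form of that calculation. Following \cite{alonso23}, it applies the decay to $\|f(\hh_n)\|^2$. For linear and ReLU units this agrees with the decay gradient used in \cite{alonso22}.

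\begin{theorem}\label{thm:eq}
Replace $\|\hh_n\|^2$ by $\|a_n\|^2$ in \eqref{eq:F}, and put
\begin{equation}\label{eq:held}
\gamma_n=\frac{\alpha_{n-1}}{\alpha},\qquad \gd_n=-\frac{\alpha_n^2}{\alpha}\|e_{n+1}\|^2.
\end{equation}
Let $\theta$ have FF activities $\hh$. Suppose that every $a_n$ is nonzero, that $f$ is differentiable at $\hh_1,\dots,\hh_{N-1}$, and that $L$ is differentiable at $\hh_N$. Then $\theta$ solves \eqref{eq:isgd} if and only if $\hh$ is an equilibrium and $\theta=\theta^*(\hh)$.
\end{theorem}

The proof is in Appendix~\ref{app:eq}. The decay term is just the derivative of the normalization $\alpha_n$. Its sign is negative because a larger presynaptic activity lets a smaller weight change remove the same error.

\section{A Counterexample to the Original Coefficients}\label{sec:example}

Take a linear network without biases, with $N=2$ and one unit per layer. Let $x=1$, $\alpha=1$, $W_0=W_1=0$ and $L(v)=\frac12(v-\frac54)^2$, and write $\hh=(u,v)$.

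\begin{proposition}\label{prop:counter}
For this network, IL-prox selects exactly the activities $(\pm\frac12,\frac14)$. Moreover:
\begin{enumerate}
\item[(a)] If the coefficients \eqref{eq:old} vary with $\hh$, then $F$ has no minimizer.
\item[(b)] If they are held fixed under differentiation, then neither of $(\pm\frac12,\frac14)$ is an equilibrium.
\item[(c)] No constant coefficients give $\argmin F=\{(\pm\frac12,\frac14)\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\theta=(r,s)$ we have
\[
P(r,s)=\tfrac12(rs-\tfrac54)^2+\tfrac12(r^2+s^2)=\tfrac12(rs-\tfrac14)^2+\tfrac12(r-s)^2+\tfrac34.
\]
The minimizers are $r=s=\pm\frac12$, with FF activities $(\pm\frac12,\frac14)$. By Theorem~\ref{thm:main}, these are the activities that IL-prox selects. Since $e_1=u$ and $e_2=v$,
\[
F(u,v)=\tfrac12(v-\tfrac54)^2+\tfrac12\gamma_2v^2+\tfrac12(\gamma_1+\gd_1)u^2,
\]
and \eqref{eq:old} reads $\gamma_1=1$, $\gamma_2=u^{-2}$, $\gd_1=v^2(1-2u^{12})$.

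(a) $F(u,1)=\frac1{32}+\frac1{2u^2}+u^2-u^{14}$ is unbounded below.

(b) At $(\pm\frac12,\frac14)$ all three coefficients are positive, so $\partial F/\partial u=(\gamma_1+\gd_1)u\ne0$.

(c) If $(\frac12,\frac14)$ minimizes $F$, then $\partial F/\partial u=0$ there, so $\gamma_1+\gd_1=0$. Then $F$ does not depend on $u$, and $(1,\frac14)$ is also a minimizer.
\end{proof}

Distinct activities give distinct NLMS updates, so G-IL with \eqref{eq:old} also misses the proximal weights. Failures (a) and (b) are not caused by the tie between two minimizers. If we change $W_0$ to $\frac38$ and the target to $\frac58$, then up to a constant
\[
P(r,s)=\tfrac12(rs-\tfrac18)^2+\tfrac12\big[(r-\tfrac38)^2+s^2-rs\big].
\]
Both terms are minimized at $(\frac12,\frac14)$, the second uniquely. At the corresponding activities $(\frac12,\frac18)$, the held coefficients \eqref{eq:old} give $\partial F/\partial u=\frac18+\frac12\gd_1>0$. When they vary, the term $-u^{14}$ again makes $F(u,1)$ unbounded below.

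The difference between \eqref{eq:old} and \eqref{eq:held} comes from two steps in \cite[App.~B.3]{alonso22}. The derivative through $\alpha_n$ is given an extra factor $\alpha_n^{-6}$. Later, $\alpha_n^2/\alpha$ is factored out and cancelled, although one of the terms carries $\alpha_{n-1}^2/\alpha$ instead.

\section{Limitations}

We prove the main theorem of \cite{alonso22} with corrected coefficients, since its literal statement is false. Our remarks on that statement concern the arXiv text of June 2022; we have not compared it with the proceedings version. Like the original, Theorem~\ref{thm:main} assumes exact minimization. It does not say that a few gradient steps on $F$ reach a global minimizer. It also concerns a single data point. Appendix~\ref{app:batch} extends it to mini-batches, but with an energy that couples the examples.

\section{Discussion}

A squared prediction error, divided by the squared norm of the presynaptic activity, is the squared size of the smallest weight change that removes the error. The link between IL and implicit SGD comes down to this fact: the normalized energy assigns to each pattern of activities the least proximal loss at which the network can produce it. The unconditional stability emphasized in \cite{alonso22} follows, even for incomplete inference. At the FF initialization, $F$ equals the current loss. If inference does not increase $F$, then by Theorem~\ref{thm:main}(i) the update does not increase the loss on that data point, whatever the value of $\alpha$.

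\section{Broader Impacts}

This paper concerns the proof of a mathematical statement, and we foresee no direct societal effects.

\appendix

\section{G-IL and Implicit SGD}

\subsection{G-IL Equals the Proximal Update}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\hh$, and write arbitrary weights as $\theta=(W_n+D_n)_n$. Running the forward pass one layer at a time shows that $h(\theta)=\hh$ if and only if $(W_n+D_n)a_n=\hh_{n+1}$ for all $n$, that is,
\begin{equation}\label{eq:fibre}
D_na_n=e_{n+1}\qquad(0\le n<N).
\end{equation}
The NLMS increments $D_n^*=\alpha_ne_{n+1}a_n^T$ satisfy \eqref{eq:fibre}, so $h(\theta^*(\hh))=\hh$. For every solution of \eqref{eq:fibre},
\[
\langle D_n,D_n^*\rangle=\alpha_n\,e_{n+1}^TD_na_n=\alpha_n\|e_{n+1}\|^2.
\]
Taking $D_n=D_n^*$ shows that this number is also $\|D_n^*\|^2$. Therefore
\[
\|D_n\|^2=\alpha_n\|e_{n+1}\|^2+\|D_n-D_n^*\|^2.
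\]
Sum over $n$, divide by $2\alpha$, and add $L(\hh_N)$. By \eqref{eq:gamma}, the result is
\begin{equation}\label{eq:key}
\boxed{\;P(\theta)=F(\hh)+\frac1{2\alpha}\|\theta-\theta^*(\hh)\|^2\qquad\text{whenever }h(\theta)=\hh.\;}
\end{equation}
Setting $\theta=\theta^*(\hh)$ gives (i). Since $h$ maps the weights onto the allowed activities, \eqref{eq:key} and (i) give $\inf P=\inf F$. Hence, by \eqref{eq:key}, $\theta$ minimizes $P$ if and only if $\hh=h(\theta)$ minimizes $F$ and $\theta=\theta^*(\hh)$. This is (ii), and the inverse bijection is $h$.
\end{proof}

\subsection{Equilibria of G-IL Solve the Implicit SGD Equation}\label{app:eq}

\begin{proof}[Proof of Theorem~\ref{thm:eq}]
Write $E=L+\frac1{2\alpha}\sum_n\alpha_n\|e_{n+1}\|^2$ for the energy of Theorem~\ref{thm:main}. By hypothesis, $E$ and $\theta^*$ are defined near $\hh$ and differentiable at $\hh$, while $h$ and $P$ are differentiable at $\theta$. The product rule gives
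\[
\nabla E=\nabla L+\frac1{2\alpha}\sum_{n=0}^{N-1}\Big(\alpha_n\nabla\|e_{n+1}\|^2-\alpha_n^2\|e_{n+1}\|^2\,\nabla\|a_n\|^2\Big).
\]
As $a_0$ is constant, this is the gradient of $F$ with the coefficients \eqref{eq:held} held fixed. So $\hh$ is an equilibrium exactly when $\nabla E(\hh)=0$.

Suppose that $\nabla E(\hh)=0$ and $\theta=\theta^*(\hh)$. By \eqref{eq:key}, $P$ is $E\circ h$ plus the squared norm of a map that vanishes and is differentiable at $\theta$. Both terms have zero gradient at $\theta$, so \eqref{eq:isgd} holds.

Conversely, suppose that $\nabla P(\theta)=0$. The equations \eqref{eq:fibre} are affine, so every $\theta_t=\theta^*(\hh)+t(\theta-\theta^*(\hh))$ has FF activities $\hh$. By \eqref{eq:key},
\[
P(\theta_t)=E(\hh)+\frac{t^2}{2\alpha}\|\theta-\theta^*(\hh)\|^2.
\]
The derivative at $t=1$ is zero, so $\theta=\theta^*(\hh)$. The chain rule applied to $E=P\circ\theta^*$ now gives $\nabla E(\hh)=0$.
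\end{proof}

\subsection{A Note about Mini-batches}\label{app:batch}

For a mini-batch, let $\hh_n$, $a_n$ and $e_{n+1}$ be matrices with one column per example, and allow those $\hh$ for which \eqref{eq:fibre} has a solution. Define $\theta^*$ by the affine projection rule $D_n^*=e_{n+1}a_n^+$ of \cite{ozeki}, where $a_n^+$ is the Moore--Penrose inverse. If $D_n$ solves \eqref{eq:fibre}, then $D_n^*=D_na_na_n^+$, and $a_na_n^+$ is the orthogonal projection onto the column space of $a_n$. So $D_n^*$ also solves \eqref{eq:fibre}, and $\|D_n\|^2=\|D_n^*\|^2+\|D_n-D_n^*\|^2$. Identity \eqref{eq:key}, and with it both parts of Theorem~\ref{thm:main}, therefore hold for the energy
\[
F(\hh)=L(\hh_N)+\frac1{2\alpha}\sum_{n=0}^{N-1}\|e_{n+1}a_n^+\|^2.
\]

\end{document}
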